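# When Attention Gives Up: A Permanent Sink in the Training of Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention classifier with small initial weights starts as a word-averaging model. If every sentence contains a word that reveals its label, word averaging alone drives the training loss to zero. We ask whether training the attention can destroy this guarantee, and prove that it can do so permanently. In the model of Lu, Mao and Nayak, the failure needs only three frequent words: two cues that correlate with the label, and a marker, such as *not*, next to which the correlation is reversed. Every such corpus has an open set of initializations from which gradient flow turns the marker into an attention sink and never fits the sentences containing it. If the corpus is balanced and its other words are rare, this set contains all small initializations. The limiting loss can be arbitrarily close to the initial loss, although the data are linearly separable and the loss has no critical point. We determine the rates, show that the score–embedding relationship of the revealing words is reversed, and extend the failure to a trainable query and classifier.

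## 1 Introduction

Lu, Mao and Nayak (2021) study a classifier in which each word has an embedding and an attention score. The label of a sentence is revealed by a *topic word*. Assuming that all other words stay fixed, they find that the score and the embedding norm of a topic word increase together, and conclude that the loss tends to zero. They also describe two obstacles, both temporary. A badly initialized topic word is suppressed and then recovers. A frequent but impure word, such as *best*, draws attention early and later yields to a rare pure word, such as *powerful*.

This paper asks whether the pure words always get their turn. Could attention prevent the model from fitting a corpus that word averaging fits? There is reason to expect not. The gradient of a topic word always points toward its label. Moreover, if the scores are frozen at any moment, the remaining problem is convex and its loss tends to zero.

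Nevertheless, training can fail forever. Suppose *good* and *bad* usually agree with the label, but disagree with it when *not* is present. The model fits the easy sentences with *good* and *bad*, and this suppresses the topic words. In the negated sentences the two cues are harmful, so the model moves its attention to *not* and predicts a constant. This also hides the topic words from the sentences that need them. We prove that the two effects sustain each other for all time, with every word trained and with essentially arbitrary other words in the sentences. The proofs are in the appendices.

## 2 Related Works

The analyses closest to ours establish success. Varre, Rofin and Flammarion (2026) train values and scores jointly in what is, in our terms, a corpus of one sentence. They show that the logistic loss vanishes and that attention becomes one-hot. Wu et al. (2025) train the embeddings for one step and then train the query, on data whose non-topic words are uncorrelated with the label. They show that any limiting direction of the query selects the topic words. Vashisht and Ramaswamy (2026) analyze joint training on symmetric orthogonal data and find that faster attention sharpens the focus on relevant tokens.

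Known failures have other causes. Tarzanagh et al. (2023) show that attention can converge to merely locally optimal tokens when the prediction head is fixed. Han and Ghoshdastidar (2026) give a task on which training one layer, or taking one attention step before training the output, fails. Makkuva et al. (2024) find suboptimal finite local minima for Markov data. In our setting both layers are trained throughout, there is no critical point, and every fixed attention pattern admits a perfect fit. That a loss can decrease along bad paths to infinity is known (Liang, Sun and Srikant, 2022). We know of no earlier proof that attention follows such a path from small initialization on data that uniform attention fits.

Attention sinks were named by Xiao et al. (2024). Guo et al. (2024) derive logarithmic growth of sink scores, and Ran-Milo (2026) proves that some tasks require a sink. In those tasks the sink switches off a head that ought to be off. Ours switches off the only route to the label. It is a permanent form of gradient starvation (Pezeshki et al., 2021), the effect by which an easy feature deprives others of gradient; see also LaBonte and Muthukumar (2026). Our proof borrows Łojasiewicz's idea of bounding motion by the decrease of the loss, and uses the logarithm of the loss as a clock, as Lyu and Li (2020) do.

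## 3 Problem Setup

**Learning Task.** A corpus is a probability distribution $\pi$ on finitely many labelled sentences. A sentence $\chi$ is a bag of $m+1$ words, $m\ge2$, with a label $y\in\{+1,-1\}$. Let $V$ be the number of distinct words in the corpus. A *topic word* occurs with only one label. In a *topic corpus*, every sentence contains a topic word.

A *marked corpus* has three special words: the cues $\mathsf c_+,\mathsf c_-$ and the marker $\mathsf n$. All other words are *body words*. Sentences are of two kinds.

- A *plain* sentence with label $y$ consists of $\mathsf c_y$ and $m$ body words.
- A *marked* sentence consists of $\mathsf n$, either cue, and $m-1$ body words.

The only condition on the body words is that each occurs in some plain sentence. Let $p_y>0$ be the mass of the plain sentences with label $y$. Let $r_{jy}$ be the mass of the marked sentences with cue $\mathsf c_j$ and label $y$, and let $r=\sum r_{jy}>0$. We assume that

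$$\beta=\frac{r_{+-}r_{-+}-r_{++}r_{--}}{r}\neq0 .$$

Thus $\beta>0$ means that, among marked sentences, a positive label is *less* likely with $\mathsf c_+$ than with $\mathsf c_-$.

Let $\pi_{\max}$ be the largest mass of the sentences containing a given body word. Let $\pi_{\min}$ be the smallest nonzero mass of the plain sentences that have a given label and contain a given body word. A sample of $N$ sentences has $\pi_{\min}\ge1/N$.

**Attention Model.** We use the model of Lu et al. with two topics. Word $w$ has an embedding $\nu_w$ and a key $\kappa_w$. There is a query $q\ne0$ and a linear softmax classifier $U$ with columns $U_+\ne U_-$. Put

$$W=U_+-U_-,\qquad v_w=W^T\nu_w,\qquad s_w=q^T\kappa_w .$$

We call $v_w$ the embedding and $s_w$ the score. The attention weights $a_{\chi w}$ sum to one and are proportional to $e^{s_w}$ times the multiplicity of $w$ in $\chi$. The logit and the cross-entropy loss are

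$$f_\chi=\sum_w a_{\chi w}v_w,\qquad L=\sum_\chi\pi_\chi\,\ell(yf_\chi),\qquad \ell(z)=\log(1+e^{-z}).$$

Until Theorem 3, $q$ and $U$ are fixed, as in the convergence theorem of Lu et al. After rescaling time, gradient flow on all keys and embeddings is

$$\dot v_w=\sum_\chi\pi_\chi h_\chi\, y\,a_{\chi w},\qquad \dot s_w=\lambda\sum_\chi\pi_\chi h_\chi\, y\,a_{\chi w}(v_w-f_\chi),\tag{1}$$

where $h_\chi=1/(1+e^{yf_\chi})$ and $\lambda=\|q\|^2/\|W\|^2$.

**Problem Statement.** Does (1) drive the loss to zero on every topic corpus, at least from small initialization? If not, what does the model learn instead?

## 4 Theoretical Analysis

We first record that topic corpora are easy in the usual senses.

**Lemma 1.** *On a topic corpus, $L$ has no critical point. If the scores are frozen at any values, training the embeddings gives $L\to0$. For each initial $(v,s)$, the flow (1) also gives $L\to0$ if $\lambda$ is small enough.*

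Now take a marked corpus. Write $u=v_{\mathsf n}$, and for $j=\pm$ put

$$x_j=jv_{\mathsf c_j},\qquad \underline x=\min_jx_j,\qquad s_j=s_{\mathsf c_j},\qquad A_j=x_je^{s_j-s_{\mathsf n}},\qquad A=A_++A_- .$$

The quantity $A$ measures the influence of the cues on marked sentences. The best constant logit for those sentences, and its loss, are

$$u^*=\log\frac{r_{++}+r_{-+}}{r_{+-}+r_{--}},\qquad L_\infty=\sum_{\chi\text{ marked}}\pi_\chi\ell(yu^*)>0 .$$

For a plain sentence, let $b_\chi$ be the total attention on its body words. Let $\mathcal R_\epsilon$ be the open set where, for all body words $w$ and plain sentences $\chi$,

$$\underline x>1/\epsilon,\qquad |v_w|<\epsilon\underline x,\qquad b_\chi<\epsilon,\qquad A<\epsilon,\qquad |u-u^*|<\epsilon .\tag{2}$$

A trajectory, or its initialization, is **trapped** if for every $\epsilon>0$ it eventually stays in $\mathcal R_\epsilon$. In the limit, a trapped model classifies plain sentences by their cues and gives all marked sentences the same prediction.

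We measure progress toward this failure by

$$E=L-L_\infty,\qquad \Lambda=-\log E,\qquad \xi=\max\{0,\;x_+-\Lambda,\;x_--\Lambda\}.$$

Let $E_j$ be the sum of $\pi_\chi e^{-yf_\chi}$ over the plain sentences with label $j$. Let $g$ be the norm of the gradient of $L$ in the six parameters of the special words.

**Lemma 2.** *Suppose $p_+,p_-,\beta\ge\rho>0$. There is $\epsilon>0$ such that the following hold on the closure of $\mathcal R:=\mathcal R_\epsilon$. All constants, including $\epsilon$, depend only on $m$ and $\rho$.*

*(a) $E\asymp E_++E_-+A+(u-u^*)^2$, and $\underline x\ge\Lambda-C$.*

*(b) $E\le Cg$.*

*(c) $|\partial L/\partial v_w|\le Cg/\underline x$ for every body word $w$.*

*(d) $-\partial L/\partial x_j\le E_j$. If $x_j>\Lambda$, then $E_j\le Cg/(x_j-\Lambda)$.*

*(e) $b_\chi x_y\le C\big(1+\xi+\log(1/\pi_{\min})\big)$ for every plain sentence. The logarithm can be dropped if all body scores lie in $[-1,1]$.*

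These estimates close a loop. By (b) and (d), the cue embeddings cannot run far ahead of $\Lambda$. By (e), the body words then receive little attention. By (c), their embeddings grow only like $\log\Lambda$, so they never catch up with the cues.

**Theorem 1.** *Fix a marked corpus and any $\lambda>0$. If $\beta<0$, no trajectory of (1) is trapped. If $\beta>0$, the trapped initializations form a nonempty open set, and every trapped trajectory satisfies*

$$L=L_\infty+\Theta(1/t),\qquad x_\pm=\log t+O(1),$$

$$s_{\mathsf n}=\Big(1-\frac1V\Big)\log t+O(\log\log t),\qquad s_w=-\frac{\log t}V+O(\log\log t)\quad(w\ne\mathsf n).$$

*Moreover, $b_\chi=O(1/\log t)$ in plain sentences, and $1-a_{\chi\mathsf n}=O(1/(t\log t))$ in marked sentences.*

So the sign of one $2\times2$ determinant decides whether the trap exists. It does not matter how informative the body words are.

In the relationship found by Lu et al., a topic word whose embedding diverges has a score tending to $+\infty$. In the trap the opposite happens, at a rate that does not depend on the word's frequency.

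**Corollary 1.** *On a trapped trajectory, every topic word $w$, with label $y$, satisfies*

$$yv_w=\frac{\log\log t}{\lambda V}+O(1),\qquad\text{and hence}\qquad -s_w\asymp e^{\lambda V|v_w|}.$$

Our main result is that the trap is reached from the word-averaging start.

**Theorem 2.** *Fix $m\ge2$, $\lambda>0$, and numbers $p,\beta_0$ with $0<4\beta_0<p$ and $4\beta_0\le1-p$. There is $\delta>0$, depending only on these four numbers, with the following property. Suppose a marked corpus satisfies, for all $j,y$,*

$$\Big|p_y-\frac p2\Big|\le\delta,\qquad \Big|r_{jy}-\Big(\frac{1-p}4-jy\beta_0\Big)\Big|\le\delta,\qquad \pi_{\max}\log\frac1{\pi_{\min}}\le\delta .\tag{3}$$

*Then every initialization with $|v_w|,|s_w|\le\delta$ for all $w$ is trapped.*

The first two conditions in (3) say that the labels play nearly symmetric roles. The inequalities $0<4\beta_0<p$ say that each cue is positively associated with its label overall, and negatively among marked sentences. For a sample of size $N$, the last condition holds if no body word occurs in more than a fraction $\delta/\log N$ of the sentences. No independence or symmetry is required of the body words.

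The trap also survives training the query and classifier. The rescaling below leaves the initial scores and predictions unchanged.

**Theorem 3.** *Suppose $(\nu,\kappa,U,q)$ is trapped when $U$ and $q$ are fixed. For every sufficiently large $R$, gradient flow on all four groups of parameters, with a common learning rate and started from $(\nu/R,\kappa/R,RU,Rq)$, is trapped.*

## 5 Examples

We add the three special words to the sentence generator of Lu et al. Draw the label and the special words with the probabilities $p/2$ and $(1-p)/4-jy\beta_0$ of Theorem 2. Add one of $K$ topic words for that label, chosen uniformly. Fill the remaining places with uniform draws from a dictionary $\Theta$, where $|\Theta|\ge K\ge2$.

Here $\pi_{\max}\le m/K$ and $\pi_{\min}\ge p/(2|\Theta|)$. So (3) holds strictly once $K\ge C\log|\Theta|$, with $C=C(m,\lambda,p,\beta_0)$. By the law of large numbers, it also holds for an independent sample with probability tending to one as the sample grows. The limits below are stated for the population.

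**Negation reverses the order of purity.** Take $p>1/2$ and $4\beta_0=1-p$. Positive sentences then contain *good* or *not bad*, and negative ones contain *bad* or *not good*. Lu et al. define the purity of a word as the absolute difference between the proportions of the two labels among its sentences. Topic words have purity $1$, the cues $2p-1$, and *not* has purity $0$. By Theorem 2, the topic words lose their attention to the cues, and the cues lose theirs to *not*.

**Almost nothing is learned.** Take $p$ small and $\beta_0=p/8$. The marker is now a stop word that occurs in almost every sentence. From zero initialization, the loss starts at $\log2$ and converges to $(1-p)\log2$. On a fraction $1-p$ of the corpus, the predicted probabilities tend to $1/2$. With attention frozen, the loss on the same corpus tends to zero.

## 6 Conclusion

Training attention can permanently prevent a model from fitting data that word averaging fits. Each topic corpus is fitted if the scores learn slowly enough, but every positive ratio $\lambda$ fails on some topic corpus. A sink therefore need not mean that the sentence has nothing useful to attend to.

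Our results concern two labels, one head and continuous time, and the constants $\delta$ and $R$ are not explicit. For $\beta<0$ we exclude this trap but do not prove that the loss vanishes. We do not treat $\beta=0$, and we have not tested the effect on natural text.

## A Proofs for a Fixed Query and Classifier

Along (1), $\dot L=-\|\dot v\|^2-\|\dot s\|^2/\lambda$. By Cauchy–Schwarz, $\theta=(v,s)$ satisfies

$$\|\theta(t)-\theta(0)\|^2\le\max(1,\lambda)\,L(0)\,t.\tag{4}$$

So the flow exists for all time. Also $\sum_ws_w$ is constant, because $\sum_wa_{\chi w}(v_w-f_\chi)=0$. The letters $c,C$ denote positive constants that may change from line to line.

### Proof of Lemma 1

A topic word with label $y$ has $y\,\partial L/\partial v_w<0$, so there is no critical point.

For fixed scores, $L$ is convex in $v$. Give each topic word the embedding $By$ and all other words the embedding $0$. Letting $B\to\infty$ shows that the infimum is $0$. Gradient flow on a smooth convex function approaches its infimum.

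By continuous dependence on $\lambda$, for small $\lambda$ the flow (1) reaches $L<\ell(1)\min_\chi\pi_\chi$ in finite time. From then on every margin $yf_\chi$ exceeds $1$, so

$$\|v\|\,\|\dot v\|\ge v^T\dot v=\sum_\chi\pi_\chi h_\chi yf_\chi\ge L/2 .$$

By (4), $-\dot L\ge cL^2/(1+t)$. Hence $L\to0$. ∎

### Proof of Lemma 2

Take $\epsilon\le1/4$ and assume (2) with weak inequalities. The implied constants below do not depend on $\epsilon$. Since $r_{+-},r_{-+}\ge\beta$, we have $|u^*|\le\log(1/\rho)$.

*Plain sentences.* Put $d_\chi=x_y-yf_\chi=\sum_{w\text{ body}}a_{\chi w}(x_y-yv_w)$. Then

$$\tfrac12b_\chi x_y\le d_\chi\le2b_\chi x_y\le\tfrac12x_y .\tag{5}$$

The margin is positive, so both $h_\chi$ and $\ell(yf_\chi)$ lie between $\frac12e^{d_\chi-x_y}$ and $e^{d_\chi-x_y}$. Define

$$Q=\sum_{\chi\text{ plain}}\pi_\chi d_\chi e^{d_\chi-x_y}.$$

*Marked sentences.* Each body word occurs in a plain sentence with $b_\chi<1/2$, so its score is at most $\max_js_j$. Hence

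$$e^{s_w-s_{\mathsf n}}\le A/\underline x\quad(w\ne\mathsf n),\qquad 1-a_{\chi\mathsf n}\le mA/\underline x .\tag{6}$$

If $\chi$ has cue $\mathsf c_j$, then $a_{\chi\mathsf c_j}=(1+O(\epsilon))A_j/x_j$. Both $u$ and the body embeddings are $O(\epsilon\underline x)$, so

$$f_\chi-u=\sum_{w\neq\mathsf n}a_{\chi w}(v_w-u)=jA_j+O(\epsilon A).\tag{7}$$

In particular $h_\chi=h_y^*+O(\epsilon)$, where $h^*_y=1/(1+e^{yu^*})$. Substituting the value of $u^*$ gives

$$\sum_yr_{jy}\,y\,h_y^*=-j\beta .\tag{8}$$

*Derivatives.* Let $F(u)=\sum_{\chi\text{ marked}}\pi_\chi\ell(yu)$. Write $\sum^{(j)}$ for a sum over the plain sentences with label $j$. Equations (6)–(8) give

$$\begin{aligned}
-\partial_{s_{\mathsf n}}L&=(\beta+O(\epsilon))A,\\
-\partial_{s_j}L&=\textstyle\sum^{(j)}\pi_\chi h_\chi(1-b_\chi)d_\chi-(\beta+O(\epsilon))A_j,\\
-\partial_{x_j}L&=\textstyle\sum^{(j)}\pi_\chi h_\chi(1-b_\chi)-(\beta+O(\epsilon))A_j/x_j,\\
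\partial_uL&=F'(u)+O(A).
\end{aligned}\tag{9}$$

These formulas also hold when $\beta<0$, with constants depending on the corpus. From now on, $\epsilon$ is small in terms of $m$ and $\rho$.

*(a)* The loss of the plain sentences is comparable to $E_++E_-$. Expand the loss of each marked sentence about the logit $u^*$. The constant terms sum to $L_\infty$. By (7) and (8), the linear terms sum to $(\beta+O(\epsilon))A$. The remainders are nonnegative, and their sum is comparable to $\sum_{\text{marked}}\pi_\chi(f_\chi-u^*)^2$. Since $f_\chi=u+O(A)$ and $A^2\le\epsilon A$, the first claim follows. The second follows from $E_j\ge p_je^{-x_j}$.

*(b)* The four lines of (9) give, in order, $A\le Cg$, $Q\le Cg$, $E_j\le Cg$ and $|u-u^*|\le Cg$. The last bound uses $F'(u^*)=0$ and $F''\ge c$ near $u^*$. Now apply (a).

*(c)* By (5) and (6), $|\partial_{v_w}L|\le(2Q+mA)/\underline x\le Cg/\underline x$.

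*(d)* The third line of (9) gives $-\partial_{x_j}L\le E_j$. Let $\Delta=x_j-\Lambda>0$. Split $E_j$ according to whether $d_\chi\le\Delta/2$. This gives

$$E_j\le e^{-\Delta/2}E+2Q/\Delta\le Cg/\Delta .$$

*(e)* Let $w$ be a body word of highest score in $\chi$, so that $b_\chi\le me^{s_w-s_y}$. Every plain sentence $\chi'$ that has label $y$ and contains $w$ satisfies

$$b_{\chi'}\ge(1-b_{\chi'})e^{s_w-s_y}\ge b_\chi/(2m).$$

These sentences have mass at least $\pi_{\min}$. By (5) and (a),

$$\pi_{\min}\exp(cb_\chi x_y-x_y)\le E_y\le Ce^{-\Lambda}.$$

Taking logarithms proves the bound. If all body scores lie in $[-1,1]$, then $b_{\chi'}\ge cb_\chi$ for every plain $\chi'$ with label $y$. We may then replace $\pi_{\min}$ by $p_y$. ∎

### A trapping lemma

In this subsection we allow either the flow (1) or its variant with all body words frozen. The constants $c,C,D,\gamma$ depend only on $m,\rho,\lambda$.

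Both flows satisfy $-\dot L\ge cg^2$. On the closure of $\mathcal R$, Lemma 2(b,c) therefore gives

$$\dot\Lambda\ge cg\ge c'E,\qquad |\dot v_w|\le C\dot\Lambda/\underline x\quad\text{for body words }w.\tag{10}$$

By Lemma 2(d), there is $D>0$ such that $\dot x_j\le\dot\Lambda/2$ whenever $x_j-\Lambda\ge D$. So on any interval $[t_0,t]$ spent in the closure of $\mathcal R$,

$$\xi(t)\le\max\Big\{D,\ \xi(t_0)-\tfrac12\big(\Lambda(t)-\Lambda(t_0)\big)\Big\}.\tag{11}$$

Call a point of $\mathcal R$ *deep* if $1+\xi+\max_{w\text{ body}}|v_w|<\gamma\Lambda$.

**Lemma 3.** *For a sufficiently small $\gamma>0$, the following hold.*

*(i) Suppose a trajectory started at a deep point leaves $\mathcal R$. At its first exit, $\gamma\Lambda<\log(1/\pi_{\min})$ and some body score lies outside $[-1,1]$.*

*(ii) A trajectory that eventually stays in $\mathcal R$ is trapped. It eventually has $\xi\le D$. For body words $w$ and plain sentences $\chi$,*

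$$\Lambda=\log t+O(1),\quad x_\pm=\log t+O(1),\quad v_w=O(\log\log t),\quad b_\chi=O(1/\log t).$$

*The $O$-constants here may depend on the corpus and the trajectory.*

*Proof.* (i) Let $\Lambda_0>1/\gamma$ be the initial value of $\Lambda$. Up to and including the first exit, $\Lambda\ge\Lambda_0$. For small $\gamma$, Lemma 2(a) gives $\underline x\ge\Lambda/2$ and $A+(u-u^*)^2\le Ce^{-1/\gamma}$. By (10) and (11),

$$|v_w|\le\gamma\Lambda_0+C\log(\Lambda/\Lambda_0)\le C\gamma\Lambda,\qquad 1+\xi\le C\gamma\Lambda .$$

So for small $\gamma$, every inequality in (2) is strict at the exit, except possibly $b_\chi<\epsilon$. If either assertion of (i) failed, Lemma 2(e) would give $b_\chi\le C\gamma<\epsilon$ as well. The exit point would then lie in $\mathcal R$, a contradiction.

(ii) From $\dot\Lambda\ge ce^{-\Lambda}$ we get $\Lambda\ge\log t-O(1)$. By (11), eventually $\xi\le D$. Then $\dot x_j\le E_j\le Ce^{-\Lambda}\le Ce^{-x_j}$, so $x_j\le\log t+O(1)$. Together with $x_j\ge\Lambda-C$, this gives the first two estimates. The other two follow from (10) and Lemma 2(e). Finally, $A+(u-u^*)^2=O(1/t)$ by Lemma 2(a), so the trajectory is trapped. ∎

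### Proof of Theorem 1

*The case $\beta<0$.* By (9), a trapped trajectory would eventually have $\dot s_{\mathsf n}<0<\dot s_j$. Then $e^{s_j-s_{\mathsf n}}$ would increase while $x_j\to\infty$. This contradicts $A\to0$.

*Existence and openness for $\beta>0$.* Let $\mathcal T$ be the open set of deep points with $\gamma\Lambda>\log(1/\pi_{\min})$. By Lemma 3, a trajectory is trapped if and only if it meets $\mathcal T$. Hence the trapped initializations form an open set.

To find a point of $\mathcal T$, take $x_\pm=B$, $s_\pm=0$, $u=u^*$ and $s_{\mathsf n}=2B$. Give all body words $v_w=0$ and $s_w=-B$. For large $B$ this point lies in $\mathcal R$ and has $E\asymp e^{-B}$, so it lies in $\mathcal T$.

*Rates.* Constants may now depend on the corpus and the trajectory. Lemma 3(ii) gives the claims on $L$, $x_\pm$ and $b_\chi$. Put $\tau=\log t$, $\bar s=\max_js_j$ and $\Gamma=s_{\mathsf n}-\bar s$, so that $A\asymp\tau e^{-\Gamma}$.

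Since $A\le C/t$, we have $e^\Gamma\ge ct\tau$. By (9), $\dot\Gamma\le CA$ almost everywhere, so $\frac d{dt}e^\Gamma\le C\tau$. Therefore

$$e^\Gamma\asymp t\tau .\tag{12}$$

Every word other than $\mathsf n$ has score at most $\bar s$. So $1-a_{\chi\mathsf n}\le me^{-\Gamma}$, which is the claimed rate. For the same reason, the constant $\sum_ws_w$ is at most $V\bar s+\Gamma$. Hence

$$e^{-\bar s}\le C(t\tau)^{1/V},\qquad e^{-s_{\mathsf n}}\le C(t\tau)^{1/V-1}.$$

For a cue, (9) gives $\dot s_j\ge-CA_j$, and so

$$\frac d{dt}e^{-s_j}\le C\tau e^{-s_{\mathsf n}}\le \frac{C(t\tau)^{1/V}}{t}.$$

Integrating gives $e^{-s_j}\le C(t\tau)^{1/V}$.

For a body word, $|v_w-f_\chi|\le C\tau$ in every sentence, and $h_\chi\le C/t$ in plain sentences. So (1) gives

$$\frac d{dt}e^{-s_w}\le C\tau\Big(\frac1t\max_je^{-s_j}+e^{-s_{\mathsf n}}\Big)\le\frac{C\tau(t\tau)^{1/V}}t .$$

Integrating gives $e^{-s_w}\le C\tau(t\tau)^{1/V}$.

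We have shown that $s_{\mathsf n}\ge(1-1/V)\tau-O(\log\tau)$ and that $s_w\ge-\tau/V-O(\log\tau)$ for all $w\ne\mathsf n$. The leading terms sum to zero. Since $\sum_ws_w$ is constant, each lower bound is attained up to $O(\log\tau)$. ∎

### Proof of Corollary 1

By Theorem 1, $\beta>0$. Each special word therefore occurs with both labels, so $w$ is a body word. Write $y\dot v_w=g_1+g_2$, where $g_1$ and $g_2$ sum $\pi_\chi h_\chi a_{\chi w}$ over plain and marked sentences respectively.

In plain sentences, $h_\chi=O(1/t)$ and $b_\chi=O(1/\tau)$. So $g_1=O(1/(t\tau))$ and $e^{s_w-\bar s}=O(1/\tau)$. With (12), the latter gives $g_2=O(1/(t\tau^2))$.

The factor $y(v_w-f_\chi)$ equals $-\tau+O(\log\tau)$ in plain sentences containing $w$, and $O(\log\tau)$ in marked ones. Thus (1) gives

$$y\dot v_w=-\frac{\dot s_w}{\lambda\tau}+O\Big(\frac{\log\tau}{t\tau^2}\Big).$$

The error term is integrable. Integrate by parts and use $s_w=-\tau/V+O(\log\tau)$:

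$$\lambda yv_w=-\frac{s_w}\tau-\int^t\frac{s_w}{t\tau^2}\,dt+O(1)=\frac{\log\tau}V+O(1).$$

Since $-s_w\asymp\tau$, the second claim follows. ∎

### Proof of Theorem 2

Apply Lemmas 2 and 3 with $\rho=\beta_0/2$. This choice is valid for all corpora satisfying (3) once $\delta$ is small.

**Step 1: a reference flow.** Consider the marked corpus with $p_y=p/2$, $r_{jy}=(1-p)/4-jy\beta_0$, and a single body word. Start all parameters at zero and keep the body word frozen. By symmetry and uniqueness, $x_\pm=x$, $s_\pm=s$ and $u=u^*=0$ for all time. Put

$$a=\frac{e^s}{e^s+m},\qquad \alpha=\frac{e^s}{Z},\qquad \alpha_{\mathsf n}=\frac{e^{s_{\mathsf n}}}Z,\qquad Z=e^s+e^{s_{\mathsf n}}+m-1 .$$

The loss is $p\,\ell(ax)+\psi(\alpha x)$, where $\psi(z)=\sum_{j,y}r_{jy}\ell(jyz)$. The function $\psi$ is convex, $\psi'(0)=2\beta_0$, and $\psi'\le1$. With

$$P=\frac{pa}{2(1+e^{ax})},\qquad S=\frac{\alpha\psi'(\alpha x)}2,$$

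the flow becomes

$$\dot x=P-S,\qquad \dot s=\lambda x\big[(1-a)\dot x-(a-\alpha)S\big],\qquad \dot s_{\mathsf n}=2\lambda x\alpha_{\mathsf n}S .\tag{13}$$

Whenever $s_{\mathsf n}\ge0$, we have $a-\alpha=a(e^{s_{\mathsf n}}-1)/Z\in[0,\alpha_{\mathsf n}]$.

**Step 2: $P>S$ for all time.** Initially $P/S=p/(4\beta_0)>1$. At a first time with $P=S$, we would have $x>0$, $s_{\mathsf n}\ge0$, $\dot x=0$, $\dot s\le0$ and $\dot s_{\mathsf n}>0$. Hence $\dot a,\dot\alpha\le0$. Write

$$\frac PS=\frac a\alpha\cdot\frac p{(1+e^{ax})\psi'(\alpha x)} .$$

The second factor has nonnegative derivative at that time. The first has logarithmic derivative $(\alpha-a)\dot s+\alpha_{\mathsf n}\dot s_{\mathsf n}>0$. So $P/S$ cannot reach $1$ from above.

Consequently $x$ and $s_{\mathsf n}$ increase, and (13) gives

$$\lambda(1-a)x\dot x-\tfrac12\dot s_{\mathsf n}\le\dot s\le\lambda x\dot x .\tag{14}$$

Also, since $\alpha/a=(e^s+m)/Z$,

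$$S/P\le Ce^{x-s_{\mathsf n}}\quad\text{if $s$ is bounded above.}\tag{15}$$

**Step 3: $x\to\infty$.** Suppose $x$ is bounded. Then $s$ is bounded above by (14). Since $S\le e^s$, (13) gives $\frac d{dt}e^{-s}\le C$. So $P\ge c/(1+t)$ and $\int P=\infty$.

As $\int(P-S)$ is finite, $\int S=\infty$ too. Since $\alpha_{\mathsf n}\ge c$, (13) gives $s_{\mathsf n}\to\infty$. By (15), eventually $\dot x\ge P/2$. This contradicts the boundedness of $x$.

**Step 4: $s$ is unbounded above.** Suppose not. By (15), whenever $x$ is large and $s_{\mathsf n}\ge2x$,

$$\dot s_{\mathsf n}\le Cxe^{-x}P\le P/2\le\dot x .$$

So $s_{\mathsf n}\le2x+C$ for all time. Since $1-a\ge c$, (14) gives $s\ge cx^2-x-C\to\infty$, a contradiction.

**Step 5: the reference flow is trapped.** Choose times along which $s\to\infty$. Along them $a\to1$ and $x\to\infty$. From $S<P$ we get $\beta_0\alpha\le e^{-ax}$. Hence eventually $e^{s-s_{\mathsf n}}\le2\alpha$, and $A\le Cxe^{-ax}\to0$.

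These points therefore eventually lie in $\mathcal R$. Lemma 2(a) gives $E\le Cxe^{-ax}$, so $\Lambda\ge(1-o(1))x$ and the points are eventually deep. The body score is frozen at $0$, so by Lemma 3(i) the reference flow then stays in $\mathcal R$. By Lemma 3(ii), we can fix a time $T$ at which it is deep and $\xi\le D$. This $T$ depends only on $m,\lambda,p,\beta_0$.

**Step 6: the true flow up to time $T$.** Now take any corpus and initialization as in the theorem, with all words trained. All constants below depend only on $m,\lambda,p,\beta_0$.

Since $\pi_{\min}\le1/2$, (3) gives $\pi_{\max}\le2\delta$. By (4), every coordinate is bounded by a constant on $[0,T]$. By (1), each body parameter then has velocity $O(\pi_{\max})$, and so remains $O(\delta)$.

The equations of the six special parameters thus differ by $O(\delta)$ from those of the reference corpus. By Grönwall's inequality, these parameters end within $O(\delta)$ of their reference values. The same holds for $u^*$, $E$, $A$ and every $b_\chi$. So for small $\delta$, the point $\theta(T)$ is deep, has $\xi\le D+1$, and has all body scores in $[-\frac12,\frac12]$.

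**Step 7: the true flow after time $T$.** Suppose it first leaves $\mathcal R$ at a time $t_1>T$. By Lemma 3(i), $\gamma\Lambda(t_1)<\log(1/\pi_{\min})$, and there is a first time $t_2\in(T,t_1)$ at which some body score has absolute value $1$.

On $[T,t_2]$, (11) and Lemma 2(e) give $b_\chi x_y\le C$. Let $w$ be a body word. In a plain sentence, $a_{\chi w}|v_w-f_\chi|\le2b_\chi x_y\le C$ and $h_\chi\le Ce^{-x_y}\le CE$. In a marked sentence, $a_{\chi w}|v_w-f_\chi|\le CA\le CE$ by (6). Summing over the sentences that contain $w$ and using (10), we get

$$|\dot s_w|\le C\pi_{\max}E\le C\pi_{\max}\dot\Lambda .$$

Integrating over $[T,t_2]$ gives

$$\tfrac12\le C\pi_{\max}\Lambda(t_1)\le\frac C\gamma\,\pi_{\max}\log\frac1{\pi_{\min}}\le\frac{C\delta}\gamma .$$

This is false for small $\delta$. So the trajectory stays in $\mathcal R$, and it is trapped by Lemma 3(ii). ∎

## B Proof for a Trainable Query and Classifier

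We prove Theorem 3. By Theorem 1, $\beta>0$. Rescaling leaves $v$, $s$ and $\lambda$ unchanged, so we may assume $\|W\|=1$ in the given initialization.

Undo the scaling by $R$ in the variables, and multiply time by $R^2$. Regard $\nu$ and $\kappa$ as matrices with one column per word. With $\zeta=2R^{-4}$, the flow becomes

$$\dot\nu=-W(\nabla_vL)^T,\quad \dot W=-\zeta\nu\nabla_vL,\quad \dot\kappa=-q(\nabla_sL)^T,\quad \dot q=-\tfrac\zeta2\kappa\nabla_sL .$$

It exists for all time by the argument for (4). Its initial point does not depend on $\zeta$, and at $\zeta=0$ it reduces to (1). Constants below may depend on the corpus and the initial point, but not on the small parameters $\zeta,\eta,\eta'$.

**Conserved quantities.** Differentiation shows that $WW^T-\zeta\nu\nu^T$ and $\|q\|^2-\frac\zeta2\|\kappa\|_F^2$ are constant. These are the usual balance identities of linear layers. In particular $\omega:=\|W\|^2\ge1/2$ for small $\zeta$.

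Let $\Pi$ be the projection orthogonal to $W(t)$. Taking the trace of the first identity against $\Pi$ gives $\|\Pi\nu\|_F\le\|\nu(0)\|_F$. With $z=v/\sqrt\omega$, it follows that

$$\omega=1+\zeta\|z\|^2+O(\zeta),\qquad \dot z=-\sqrt\omega\,\nabla_vL-\frac\zeta{\sqrt\omega}\,\nu^T\Pi\nu\,\nabla_vL .\tag{16}$$

The second identity and $\|s\|\le\|q\|\|\kappa\|_F$ give $\|q\|^2\ge c(1+\sqrt\zeta\|s\|)$.

**A new clock.** Define $\Omega\ge1$ and $X$, as functions of $\Lambda>0$, by

$$\Omega=1+2\zeta\Lambda^2/\Omega,\qquad X=\Lambda/\sqrt\Omega .$$

Then $\Omega=1+2\zeta X^2\asymp1+\sqrt\zeta\Lambda$, so $\zeta\le C\Omega/\Lambda$. Also

$$\frac{d\log\Omega}{d\log\Lambda}=\frac{2\Omega-2}{2\Omega-1}\le1,\qquad\text{so}\qquad \frac{dX}{d\Lambda}\ge\frac1{2\sqrt\Omega}.$$

Work in the closure of $\mathcal R$, with $\Lambda$ large. Lemma 2(a) gives $\|v\|^2\ge2(\Lambda-C)^2$ and $s_{\mathsf n}-s_j\ge\Lambda-C$. The latter implies $\|q\|^2\ge c\Omega$. If $\omega\le\Omega$, then (16) gives $\omega\ge1+2\zeta(\Lambda-C)^2/\Omega-C\zeta$. So in all cases

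$$\omega\ge(1-C/\Lambda)\,\Omega .\tag{17}$$

Now $-\dot L\ge\omega\|\nabla_vL\|^2+\|q\|^2\|\nabla_sL\|^2\ge c\Omega g^2$. By Lemma 2(b),

$$\dot\Lambda\ge c\Omega g\ge c'E,\qquad \dot X\ge c\sqrt\Omega\,g .\tag{18}$$

**An invariant set.** For small $\eta>0$, consider the conditions

$$jz_{\mathsf c_j}\le(1+\eta)X\quad(j=\pm),\qquad |z_w|\le\eta X\quad(w\text{ body}).\tag{19}$$

Suppose they hold in the closure of $\mathcal R$, with $\Lambda\ge1/\eta$. Since $|z_{\mathsf n}|\le CX/\Lambda$, (16) gives $\omega\le(1+C\eta)\Omega$. With Lemma 2(a,e), this yields

$$\xi+\max_{w\text{ body}}|v_w|\le C\eta\Lambda,\qquad b_\chi\le C\eta,\qquad A+(u-u^*)^2\le Ce^{-1/\eta}.\tag{20}$$

Fix $\eta$ so small that (20) and $\underline x\ge\Lambda-C$ place the point inside $\mathcal R$.

By Lemma 2(c), $\|\nabla_vL\|\le Cg$. By (17) and (18), the last term of $\dot z$ in (16) is therefore at most $C\dot X/\Lambda$ in norm. Lemma 2(c) then gives

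$$|\dot z_w|\le C\dot X/\Lambda\quad(w\text{ body}).\tag{21}$$

Let $0<\eta'\le\eta$, and let $C_1$ be a large constant. Suppose $\Lambda\ge C_1/\eta'$ and $jz_{\mathsf c_j}\ge(1+\eta')X$. Then (17) gives $x_j\ge(1+\eta'/2)\Lambda$. By Lemma 2(d), (16) and (18),

$$j\dot z_{\mathsf c_j}\le\frac{C\dot X}{\eta'\Lambda}\le\frac{\dot X}2 .\tag{22}$$

So once $\Lambda\ge C_1/\eta$, (21) and (22) prevent any strict inequality in (19) from becoming an equality. Meanwhile (20) prevents an exit from $\mathcal R$.

**Conclusion.** At $\zeta=0$ we have $z=v$ and $X=\Lambda$. By Lemma 3(ii), at some finite time the given trajectory lies in $\mathcal R$, has $\Lambda>C_1/\eta$, and satisfies (19) strictly. By continuous dependence, the same holds for all small $\zeta>0$. These conditions then persist forever.

By (18), $\Lambda\to\infty$, and hence $X\to\infty$. By (21), $z_w/X\to0$ for every body word. Since $\eta'$ in (22) is arbitrary, $\limsup jz_{\mathsf c_j}/X\le1$. So (19), and with it (20), eventually holds for every $\eta>0$. The trajectory is therefore trapped. ∎
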